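\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cPZ}{\mathcal{PZ}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\title{A Short Proof of Convergence for Fair Splitting of Polynomial Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convergence for Fair Splitting of Polynomial Zonotopes}
\institute{}
\maketitle

\begin{abstract}
Polynomial zonotopes describe the non-convex sets that arise in reachability analysis. To test one against an unsafe region, tools split it into pieces and enclose each piece in a zonotope. Huang, Luo, Bak and Sun showed that the test is NP-hard. They also showed that when the factors are split cyclically, the union of the enclosures converges to the true set, even though one split can increase the error.

\vspace{1em}
We derive their convergence theorem from one inequality about a single split. If the polynomial has degree $\Delta$ and every factor is split at least $t$ times on every branch, in any order, then the error is at most $1-(1-2^{-t})^\Delta$ times the norm of the dependent generator matrix. This implies the original theorem together with its explicit rate. We also include a brief proof of the hardness theorem, based on a standard gadget.
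\end{abstract}

\section{Introduction}
Reachability analysis proves a system safe by computing a set that contains all of its behaviors and showing that this set avoids the unsafe states. Zonotopes~\cite{girard}, the affine images of a box, make the second step easy, but they are always convex. Polynomial zonotopes~\cite{althoff,sparse}, the polynomial images of a box, follow nonlinear dynamics more closely at the price of a harder intersection test.

In practice the test is done by cutting the set into pieces and replacing each piece with an enclosing zonotope~\cite{koopman,thesis}. Do these enclosures approach the true set? Huang, Luo, Bak and Sun~\cite[Theorem~2]{hlbs} proved that they do when the factors are split in cyclic order. Their proof expands the polynomial over a whole round of splits, treats complete and incomplete rounds separately, extracts a contraction factor, and iterates it.

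This paper gives a simpler proof of that theorem. We regard the norm of the generator matrix as the value at $\zero$ of a scalar polynomial $\Phi$ that vanishes at $\one=(1,\dots,1)$. The effect of a split is bounded by moving one coordinate of the evaluation point halfway to $1$. Convergence then follows because the point tends to $\one$. The argument looks at one term and one split at a time, and the order of the splits plays no role.

\vspace{1em}
\noindent
\textbf{Practical Example.} The shorter proof also gives a better guarantee. For the running example of~\cite{hlbs}, recalled in Example~\ref{ex:pz}, the error bound proved there is $9\,(15/16)^t$ after $t$ rounds. It takes $106$ rounds to certify an error below $0.01$. Our bound is at most $36\cdot 2^{-t}$, so $12$ rounds suffice.

\vspace{1em}
\noindent
\textbf{Contributions.} We reprove both theorems of~\cite{hlbs}, assuming none of its lemmas.
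\begin{itemize}
\item[$\bullet$] For completeness, we obtain the NP-hardness of halfspace intersection for bilinear polynomial zonotopes from one identity. This condenses a textbook reduction, and we claim no new idea in it (Section~\ref{sec:hard}).
\item[$\bullet$] After recalling the algorithm (Section~\ref{sec:alg}), we give the new proof of convergence, which is our main contribution. It recovers the rate of~\cite{hlbs} for cyclic splitting and covers every fair splitting rule (Section~\ref{sec:conv}).
\end{itemize}

Section~\ref{sec:prelim} fixes the notation.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} The norm $\|\cdot\|$ of a vector or matrix is the sum of the absolute values of its entries, and $\oplus$ is the Minkowski sum. For $\alpha\in\mathbb{R}^r$ and $e\in\mathbb{Z}_{\ge0}^r$ we write $\alpha^e=\prod_{k}\alpha_k^{e(k)}$, with $0^0=1$. We only need the Hausdorff distance between nested sets $A\subseteq B$, where it equals
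\[
d(A,B)=\sup_{y\in B}\,\inf_{x\in A}\|x-y\|.
\]

\begin{definition}[Zonotope]
A zonotope is a set $\{c+G\beta \mid \beta\in[-1,1]^q\}$, where $c\in\mathbb{R}^n$ is its center and $G\in\mathbb{R}^{n\times q}$.
\end{definition}

\begin{definition}[Polynomial Zonotope]
Let $\cZ_I\subseteq\mathbb{R}^n$ be a zonotope, let $G_D\in\mathbb{R}^{n\times h}$ have columns $g_i$, and let $E\in\mathbb{Z}_{\ge0}^{r\times h}$ have columns $e_i$. These data define the polynomial zonotope
\[
\cPZ=\cZ_I\oplus\bigg\{\sum_{i=1}^h\alpha^{e_i}g_i ~\bigg|~ \alpha\in[-1,1]^r\bigg\}.
\]
The $\alpha_k$ are its (dependent) factors, the $g_i$ are its (dependent) generators, and $\Delta=\max_i\|e_i\|$ is its degree.
\end{definition}

The same monomial may appear in several terms. As in~\cite[Section~5]{hlbs}, constant terms are always absorbed into the center of $\cZ_I$, so that $e_i\neq\zero$. This leaves the set unchanged and does not increase $\|G_D\|$.

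\begin{example}\label{ex:pz}
The dependent part of the set in~\cite[Example~1]{hlbs} is given by
\[
\alpha_1\begin{bmatrix}2\\0\end{bmatrix}
+\alpha_2\begin{bmatrix}1\\2\end{bmatrix}
+\alpha_1^3\alpha_2\begin{bmatrix}2\\2\end{bmatrix}.
\]
Here $r=2$, $\Delta=4$ and $\|G_D\|=2+3+4=9$.
\end{example}

\section{Halfspace Intersection is NP-Hard}\label{sec:hard}
A polynomial zonotope meets the halfspace $\{x\mid v^Tx\le b\}$ exactly when $\min_{x\in\cPZ}v^Tx\le b$. Halfspace intersection is therefore the decision version of linear optimization. We call $\cPZ$ \emph{bilinear} if each of its monomials has the form $\alpha_k\alpha_l$ with $k\ne l$.

We reduce from \emph{set splitting}: given $S_1,\dots,S_m\subseteq\{1,\dots,r\}$, each with at most three elements, can $1,\dots,r$ be colored with two colors so that every $S_j$ contains both? This problem is NP-complete~\cite{lovasz}; see~\cite[Problem~SP4]{gj}.

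\begin{theorem}\label{thm:hard}
Deciding whether $\min_{x\in\cPZ}v^Tx\le b$, for bilinear $\cPZ$ and rational data, is NP-complete. Hence intersection checking for general polynomial zonotopes is NP-hard.
\end{theorem}
\begin{proof}
The objective is affine in each $\alpha_k$ and $\beta_j$ separately, so some corner of the box attains the minimum. That corner is a certificate, and the problem is in NP.

Given an instance of set splitting, let $Q_j(\alpha)$ be the sum of $\alpha_k\alpha_l$ over the pairs $k<l$ in $S_j$. Since $|S_j|\le3$,
\[
1+Q_j(\alpha)=\frac12\prod_{k\in S_j}(1+\alpha_k)+\frac12\prod_{k\in S_j}(1-\alpha_k).
\]
On $[-1,1]^r$ the right side is nonnegative, and it is zero exactly when $\alpha$ takes both values $-1$ and $1$ on $S_j$. So the bilinear polynomial zonotope $\{\sum_jQ_j(\alpha)\mid\alpha\in[-1,1]^r\}\subseteq\mathbb{R}$ meets $\{x\le-m\}$ if and only if some $\alpha$ takes both values on every $S_j$. Any such $\alpha$ gives a valid coloring, according to whether $\alpha_k>0$. Conversely, a valid coloring with the colors $\pm1$ is such an $\alpha$. \qed
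\end{proof}

\section{The Splitting Algorithm}\label{sec:alg}
We now recall the algorithm of~\cite{koopman,thesis}, in the form analyzed in~\cite{hlbs}.

\subsection{The Two Steps}
\textbf{Overapproximation Step.} Each monomial is replaced with a variable of its own. This gives the zonotope
\[
\cZ=\cZ_I\oplus\bigg\{\sum_{i=1}^h b_ig_i ~\bigg|~ b_i\in J_i\bigg\}\supseteq\cPZ,
\]
where $J_i=[0,1]$ if all entries of $e_i$ are even, and $J_i=[-1,1]$ otherwise.

\vspace{1em}
\noindent
\textbf{Split Step.} Splitting factor $k$ produces two children, by substituting either $(1+\alpha_k)/2$ or $-(1+\alpha_k)/2$ for $\alpha_k$. Each term is multiplied out and constants are moved to the center. Terms with equal monomials may be merged or left apart; our proof covers both choices. The two substituted expressions range over $[0,1]$ and $[-1,0]$, so the union of the children is the parent.

Repeated splitting builds a binary tree of pieces, and $\cPZ$ is the union of the leaves of any finite such tree. In \emph{cyclic} splitting, every branch uses the factors in the order $1,\dots,r,1,\dots,r,\dots$. More generally, a rule for choosing the factor at each node is \emph{fair} if every infinite branch splits every factor infinitely often.

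\subsection{Obstacles to a Direct Induction}
The error itself can grow in a split. The enclosure of $\alpha_1^2$ is the exact range $[0,1]$, whereas both children have the enclosure $[-\frac14,1]$~\cite[Proposition~2]{hlbs}. The norm $\|G_D\|$ behaves better, but one split need not reduce it. For instance, $\alpha_1\alpha_2$ becomes $\pm(\frac12\alpha_2+\frac12\alpha_1\alpha_2)$, which still has norm $1$. We therefore want a quantity that records the progress of each individual split.

\section{Proving Convergence}\label{sec:conv}
To the representation of $\cPZ$ we attach the scalar polynomial
\[
\Phi_{\cPZ}(x)=\sum_{i=1}^h\|g_i\|\,(1-x^{e_i}),\qquad x\in[0,1]^r.
\]
Its value at $\zero$ is $\|G_D\|$, which bounds the error. This observation is~\cite[Lemma~1]{hlbs}, and we include its proof.

\begin{lemma}\label{lem:error}
The overapproximation $\cZ$ of $\cPZ$ satisfies $d(\cPZ,\cZ)\le\|G_D\|$.
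\end{lemma}
\begin{proof}
Taking $\alpha=\zero$ shows that $\cZ_I\subseteq\cPZ$. Every point of $\cZ$ is within $\sum_i\|g_i\|$ of $\cZ_I$, because $|b_i|\le1$. \qed
\end{proof}

Let $\sigma_k$ be the map that replaces the coordinate $x_k$ with $(1+x_k)/2$, moving it halfway to $1$. The next lemma is the only estimate we need about splitting.

\begin{lemma}\label{lem:split}
If $\cPZ'$ is either child obtained by splitting factor $k$ of $\cPZ$, then
\[
\Phi_{\cPZ'}(x)\le\Phi_{\cPZ}(\sigma_k(x))\qquad\text{for all }x\in[0,1]^r.
\]
\end{lemma}
\begin{proof}
Take a term $\alpha^eg$ of $\cPZ$ and multiply out $\sigma_k(\alpha)^e=\sum_j\lambda_j\alpha^{f_j}$. The $\lambda_j$ are nonnegative, and setting $\alpha=\one$ shows that they sum to $1$. The split turns $\alpha^eg$ into the terms $\pm\lambda_j\alpha^{f_j}g$, whose contribution to $\Phi_{\cPZ'}(x)$ is
\[
\sum_j\lambda_j\|g\|\,(1-x^{f_j})=\|g\|\,\big(1-\sigma_k(x)^e\big).
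\]
Summing over the terms of $\cPZ$ gives $\Phi_{\cPZ}(\sigma_k(x))$. Constant terms contribute zero, so moving them to the center changes nothing. Merging terms can only lower the sum, by the triangle inequality and $1-x^{f_j}\ge0$. \qed
\end{proof}

\begin{theorem}\label{thm:conv}
Let $\cPZ$ have degree $\Delta$. Consider a finite splitting tree in which every factor is split at least $t$ times on the path to each leaf. Let the $j$-th leaf have dependent generator matrix $G_D^j$ and overapproximation $\cZ_j$. Then
\begin{equation}\label{eq:main}
d\Big(\cPZ,\bigcup_j\cZ_j\Big)\;\le\;\max_j\|G_D^j\|\;\le\;\Big(1-(1-2^{-t})^\Delta\Big)\|G_D\|.
\end{equation}
In particular, the overapproximations $\cZ_1^s,\dots,\cZ_{2^s}^s$ at depth $s$ of cyclic splitting satisfy
\[
\lim_{s\to\infty}d\Big(\cPZ,\bigcup_{j=1}^{2^s}\cZ_j^s\Big)=0.
\]
\end{theorem}
\begin{proof}
Since $\cPZ$ is the union of the leaves, the first inequality follows by applying Lemma~\ref{lem:error} to each leaf. Now fix a leaf $\cPZ_j$, and suppose its path splits factor $k$ exactly $t_k\ge t$ times. Start at $x=\zero$ and apply Lemma~\ref{lem:split} from the leaf up to the root. Each split of factor $k$ halves $1-x_k$, so
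\[
\|G_D^j\|=\Phi_{\cPZ_j}(\zero)\le\Phi_{\cPZ}\big(1-2^{-t_1},\dots,1-2^{-t_r}\big).
\]
At this point every monomial $x^{e_i}$ is at least $(1-2^{-t})^\Delta$, which proves~\eqref{eq:main}. For cyclic splitting, take $t=\lfloor s/r\rfloor\to\infty$. \qed
\end{proof}

This completes the proof of the convergence theorem. Two further statements appear in~\cite{hlbs}: the explicit bound $\rho^{\lfloor s/r\rfloor}\|G_D\|$ with $\rho=1-2^{-\Delta}$, and a remark that fairness can replace the cyclic order. Both follow from~\eqref{eq:main}.

\begin{corollary}\label{cor:rate}
Under the assumptions of Theorem~\ref{thm:conv}, the error and every $\|G_D^j\|$ are at most $\min\{\Delta\,2^{-t},\,\rho^t\}\,\|G_D\|$.
\end{corollary}
\begin{proof}
Toss fair coins in an array with $t$ rows and $\Delta$ columns. The probability that some column is all heads is $1-(1-2^{-t})^\Delta$. This is at most $\Delta\,2^{-t}$ by the union bound. It is also at most $\rho^t$, the probability that every row contains a head. \qed
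\end{proof}

\begin{corollary}\label{cor:fair}
The limit in Theorem~\ref{thm:conv} holds for every fair splitting rule.
\end{corollary}
\begin{proof}
Fix $t\ge1$. The nodes at which some factor has been split fewer than $t$ times form a subtree. By fairness it has no infinite branch, so it is finite by K\H{o}nig's lemma. Hence~\eqref{eq:main} holds with this $t$ at all sufficiently large depths. Now let $t\to\infty$. \qed
\end{proof}

\section{Related Work}
Polynomial zonotopes were introduced by Althoff~\cite{althoff}. The sparse representation and the zonotope enclosure used here are due to Kochdumper and Althoff~\cite{sparse}, and the splitting algorithm appears in~\cite{koopman,thesis}.

The closest work is that of Huang, Luo, Bak and Sun~\cite{hlbs}, which contains the only earlier proof of the convergence theorem that we know. The hardness and convergence statements are theirs. So are the plan of bounding the error by $\|G_D\|$ and the observation that the expanded coefficients are nonnegative and sum to one. What we add is the variable $x$ in $\Phi$, which strengthens the induction hypothesis enough for it to pass through a single split. Lemma~\ref{lem:split} thereby replaces their analysis of rounds~\cite[Lemma~2 and Corollary~2]{hlbs}. A later paper by the same authors~\cite{hlbs2} develops optimization algorithms for the multi-affine case.

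Replacing the coefficients of a polynomial with their norms is Cauchy's classical method of majorants. In those terms $\Phi(x)=F(\one)-F(x)$, where $F(x)=\sum_i\|g_i\|x^{e_i}$ is the majorant. Differences of this kind are also familiar as radius bounds in midpoint-radius interval arithmetic. The coin-array argument in Corollary~\ref{cor:rate} is folklore.

Taylor forms and centered forms~\cite{neumaier,rr} are related enclosures for the range of a scalar function. If equal monomials are always merged, the generators of a piece are scaled Taylor coefficients at the center of a sub-box. In that case the limit can also be reached by identifying the sub-boxes and bounding the partial derivatives of all orders up to $\Delta$. The proof above needs neither step, does not assume merging, and recovers the constant $\rho$. Centered forms converge quadratically in the width of the box, and we do not claim that our bound on the Hausdorff distance has optimal order.

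The hardness proof in~\cite{hlbs} starts from edge-deletion bipartization, the complement of maximum cut~\cite{gjs}. If the hardness of maximum cut is granted, it shortens to the well-known fact that $\frac12\sum_{kl}(1-\alpha_k\alpha_l)$, summed over the edges, counts the edges cut by a sign vector $\alpha$. Section~\ref{sec:hard} starts one step earlier in the usual chain of reductions. Its polynomial $Q_j$ is the triangle gadget from the reduction of not-all-equal satisfiability to maximum cut~\cite{papadimitriou}, analyzed directly on the continuous box.

\section{Conclusions}
The convergence of the overapproximate and split algorithm under fair splitting rests on the inequality $\Phi_{\cPZ'}\le\Phi_{\cPZ}\circ\sigma_k$. It gives an error of at most $\Delta\,2^{-t}\|G_D\|$ once every factor has been split $t$ times on every branch. Reaching that stage takes at least $2^{rt}$ pieces, so the guarantee remains expensive when there are many factors, as Theorem~\ref{thm:hard} would lead one to expect.

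\end{document}
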